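# The Price of Decentralized Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goods are often redistributed by small groups that know nothing about the rest of their community. We determine how much Nash welfare this must cost. Anonymous agents meet in groups of size $k$, and each keeps one of $s$ memory states. Valuations are monotone submodular, and no agent values the whole set of goods at more than $R$ times its endowment. Among protocols that come to rest from every starting configuration, the best approximation ratio is $(1+R)^{\Theta(1/(ks))}$, up to absolute constant factors. The exponent is asymptotic to $1/(ks)$ as $k$ grows, and the lower bound holds for additive valuations. A constant ratio is therefore achievable exactly when $ks=\Omega(\log R)$. The protocol attaining the bound uses random search and may be slow. For agents without memory, we also give a greedy rule that stops after polynomially many deals with ratio $O(R^{1/k}\log R)$. In contrast, protocols that never decrease Nash welfare have ratio $\Omega(\sqrt R)$ for all $k$ and $s$.

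## 1 Introduction

A central planner can approximate the maximum Nash welfare within a small constant factor. Mutual aid networks have no such planner. Miller, Advani, Kanich, Zuck and Kash [12] model them as a process in which random groups of altruistic agents meet and re-divide the goods they hold. Each agent has an *endowment* of utility that cannot be traded, and each good goes to the group member with the highest ratio of value to endowment. This rule does well when goods are small relative to endowments, and it can do very badly otherwise.

Their analysis concerns one rule. It leaves open whether the loss comes from that rule or from decentralization itself. To decide this, we consider all protocols that respect three constraints.

- *Small groups.* A meeting has $k$ anonymous participants, who see only one another and the goods they hold.
- *Small memory.* Between meetings, an agent keeps its bundle and one of $s$ states. The process of [12] has $s=1$.
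- *No coordinator.* Nobody initializes the process or stops it. It must come to rest on its own from any configuration.

We call the best Nash welfare guarantee of such a protocol the *price of decentralization*. We show that it is governed by the product $ks$, so larger meetings and more memory states are substitutes.

### 1.1 Overview of the Model and Contributions

As in [12], the key parameter is an upper bound $R$ on $\max_i v_i(G)/e_i$, the value of all the goods relative to an endowment. Approximation ratios refer to the geometric mean of utilities, and asymptotic notation assumes $R\ge2$.

Our main result (Theorem 1) bounds the price of decentralization from both sides for all $k\ge2$ and $s\ge1$. For $k\ge4$ it gives
$$\tfrac15\,(1+R)^{\frac1{(k+3)s+4}}\;\le\;\mathrm{PoD}(k,s,R)\;\le\;15\,(1+R)^{\frac1{(k-3)s}}.$$
The upper bound holds for submodular valuations and does not depend on the numbers of agents and goods. The lower bound holds for additive valuations, even with randomization and unlimited time.

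In particular, memoryless agents can guarantee a constant ratio with groups of size $\Theta(\log R)$, and no smaller order of size suffices. Pairs need $\log_2\log R\pm O(1)$ bits per agent.

We prove no polynomial time bound for the protocol behind Theorem 1. In the memoryless setting of [12], however, a greedy rule converges quickly with an asymptotically optimal exponent (Theorem 2). It values each bundle as if its best good might be lost with a small probability.

Miller et al. ask whether good outcomes become reachable once exchanges are allowed to lower welfare. Proposition 1 shows that this freedom is necessary: without it, the exponent is $1/2$ for every group size and every amount of memory. Table 1 summarizes the comparison.

| Protocol | Worst-case ratio |
|---|---|
| The rule of [12], any $k$ | $\Omega(R/\log R)$ |
| Best protocol that never lowers Nash welfare, any $k$ and $s$ | $\Theta(\sqrt R)$ |
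| Our greedy rule, $s=1$ | $O(R^{1/k}\log R)$ |
| Best convergent protocol | $\Theta(1)\cdot R^{\Theta(1/(ks))}$ |

*Table 1. Approximation ratios for Nash welfare.*

### 1.2 Related Work

Goldman and Starr [7] study when an allocation that no $k$ traders can improve is Pareto optimal. Ramezani and Endriss [13] show that reaching the maximum Nash welfare through improving deals may require a deal among all agents. These works concern exact optimality under a given notion of improvement. We bound the approximation ratio of every protocol in our model.

Centralized algorithms achieve ratio $e^{1/e}+\varepsilon$ for additive valuations [2], recently improved by Viswanathan [14]. Garg, Husić, Li, Végh and Vondrák [6] achieve $4+\varepsilon$ for submodular valuations, using matchings over the entire population. We borrow their marginal pricing argument in Lemma 1, and their scheme of matching, dividing and rematching in Proposition 3. Our task is to produce an allocation whose quality small groups can check without knowing how it was built.

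Converging by random search until a test is passed follows Hart and Mas-Colell [9]. Our greedy rule is a non-oblivious local search in the sense of [10].

*Connections to distributed computing.* Our protocols resemble silent self-stabilizing population protocols [1, 11], where restricting to a subpopulation is a standard argument. Göös and Suomela [8] certify bipartite matchings locally by dual prices, and they prove lower bounds by splicing accepted instances. We use both ideas. Trade-offs between certificate size and verification radius have also been studied [4]. There a verifier sees a whole neighborhood in a graph, whereas our groups see only $k$ agents. Our lower bound must also handle a protocol that chooses the allocation itself and may use it to store information.

## 2 Model and Problem Setup

An *instance* has a set $N$ of $n\ge k$ agents and a set $G$ of $m$ goods. Agent $i$ has an endowment $e_i>0$ and a monotone submodular valuation $v_i$ with $v_i(\varnothing)=0$. It ranks goods by their individual values, breaking ties in a fixed way. The instance is *$R$-bounded* if $v_i(G)\le Re_i$ for all $i$. An *allocation* is a partition $A=(A_i)_{i\in N}$ of $G$.

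**Definition 1 (Nash welfare and ratio).** Let $\mathcal{NW}(A)=\sum_i\ln(e_i+v_i(A_i))$, and let $A^{\mathrm{OPT}}$ maximize it. The *ratio* of $A$ is
$$\rho(A)=\exp\Bigl(\tfrac1n\bigl(\mathcal{NW}(A^{\mathrm{OPT}})-\mathcal{NW}(A)\bigr)\Bigr).$$

### 2.1 Decentralized Allocation

A *configuration* consists of an allocation and a state in $\{1,\dots,s\}$ for each agent. In each round, a uniformly random ordered group of $k$ distinct agents meets.

The group's *view* consists of its members' endowments, states and bundles, and their values for all sets of goods held within the group. It contains no names. A member is identified by its position in the group, and a good by its holder and its rank within the holder's bundle.

A *$(k,s)$-protocol* maps each view to a probability distribution over redistributions of the group's goods and new states for its members. The map is arbitrary and may depend on $R$.

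**Definition 2 (Equilibrium and convergence).** A configuration is an *equilibrium* if no group changes it with positive probability. A protocol is *convergent* if, on every $R$-bounded instance and from every configuration, it reaches an equilibrium with probability 1.

**Definition 3 (Price of decentralization).** The ratio of a convergent protocol is the supremum of $\rho$ over its equilibria on $R$-bounded instances. The price $\mathrm{PoD}(k,s,R)$ is the infimum of this ratio over convergent $(k,s)$-protocols.

### 2.2 Notation

Put
$$L=\ln(1+R),\qquad f_i(X)=1+v_i(X)/e_i,\qquad w_i(X)=\ln f_i(X).$$
Then $\mathcal{NW}(A)$ equals $\sum_iw_i(A_i)$ plus a constant. Each $w_i$ is monotone and submodular, with values in $[0,L]$. We write $u_i=w_i(A_i)$ and $w_i(g\mid X)=w_i(X+g)-w_i(X)$.

Let $\psi(x)=1-\exp(-x)$, so that $\psi(w_i(g\mid X))=\bigl(f_i(X+g)-f_i(X)\bigr)/f_i(X+g)$. Submodularity gives
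$$f_i(X\cup Y)\le f_i(X)+f_i(Y)\qquad\text{and}\qquad\sum_{g\in X}\psi\bigl(w_i(g\mid X-g)\bigr)\le1.\tag{1}$$

## 3 Social Welfare Trade-offs

We first show that the two most natural kinds of protocol lose a fixed power of $R$, however large the groups are.

**Example 1 (The value-to-endowment rule).** Let $\ell=\lceil L\rceil$, with unit endowments and additive valuations. One agent values each of $\ell$ goods at $R/\ell$. Each of $\ell$ other agents values a different one of these goods at $R/(2\ell)$. The rule of [12] gives everything to the first agent. With $x=\ln(1+R/(2\ell))$, we get $\ln\rho\ge(\ell x-L)/(\ell+1)\ge x-2$. So the ratio is $\Omega(R/\log R)$. Taking disjoint copies ensures $n\ge k$.

**Proposition 1.** *For all $k\ge2$ and $R\ge2$, some $R$-bounded additive instance has an allocation $A$ with $\rho(A)\ge\sqrt{R/8}$ such that every nontrivial redistribution among $k$ agents strictly lowers Nash welfare. Conversely, on any $R$-bounded instance, an allocation that no transfer of one good improves has $\rho\le\sqrt{1+R}$.*

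The proof is in Appendix A.1. General protocols do much better.

**Theorem 1.** *Let $k\ge2$, $s\ge1$, $R>0$ and $K=\max\{1,\,(k-3)s,\,(k-1)(s-1)\}$. Then*
$$\tfrac15\,(1+R)^{\frac1{(k+3)s+4}}\;\le\;\mathrm{PoD}(k,s,R)\;\le\;15\,(1+R)^{\frac1K}.$$
*The same bounds hold if only additive instances are considered.*

Both exponents lie between $2/(9ks)$ and $4/(ks)$, and both equal $(1+O(1/k))/(ks)$. We prove the upper bound in Section 3.1 and the lower bound in Section 3.2.

### 3.1 Welfare Guarantees from a Local Test

Our first lemma reduces the comparison with $A^{\mathrm{OPT}}$ to one good per agent.

**Lemma 1.** *Let $B_j\subseteq G$ for $j\in N$. Suppose weights $y_g\ge0$ satisfy $\psi(w_j(g\mid B_j))\le y_g$ for all $j$ and $g$. Then for each $j$, every nonempty $X\subseteq G$ contains a good $o$ with*
$$f_j(X)\le(1+y(X))\,f_j(B_j+o),\tag{2}$$
*where $y(X)=\sum_{g\in X}y_g$. If also $y(G)\le cn$, there are distinct goods $o_j$, possibly undefined for some agents, with*
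$$\sum_jw_j(A_j^{\mathrm{OPT}})\le\sum_jw_j(B_j+o_j)+n\ln(1+c).$$
*Here $B_j+o_j$ means $B_j$ when $o_j$ is undefined.*

*Proof.* Choose $o\in X$ to maximize $f_j(B_j+o)$. By submodularity,
$$f_j(X)\le f_j(B_j)+\sum_{g\in X}\bigl(f_j(B_j+g)-f_j(B_j)\bigr)\le f_j(B_j)+\sum_{g\in X}y_g\,f_j(B_j+g),$$
which gives (2). Apply (2) to each nonempty $A_j^{\mathrm{OPT}}$, take logarithms and use Jensen's inequality. ∎

The *top* of a nonempty bundle is its holder's highest-ranked good in it. Let $A_i^c$ be $A_i$ without its $c$ highest-ranked goods, so $A_i^c$ is empty if $|A_i|\le c$.

Fix a test size $r\in\{2,\dots,k\}$ and a number of price ranges $s'\in\{1,\dots,s\}$, and put $\omega=L/s'$. An agent $i$ in state $\sigma\le s'$ has the *price range* $I_i=[(\sigma-1)\omega,\sigma\omega]$.

**Definition 4 (Local test).** A set $U$ of agents *passes* if all their states are at most $s'$ and the following two conditions hold.

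**(T1)** For distinct $i,j\in U$ and every $g\in A_i^3$, we have $w_j(g\mid A_j^1)\le w_i(g\mid A_i^3-g)$.

**(T2)** There are numbers $q_i\in I_i$, for $i\in U$, with the following property. Let $p(g)=q_i$ if $g$ is the top of $A_i$, and $p(g)=0$ for the other goods held in $U$. Then for every $j\in U$,
$$w_j(A_j^1)\le u_j-q_j+\ln2,\qquad\text{and}\qquad w_j(g)-p(g)\le u_j-q_j\quad\text{for all $g$ held in $U$.}$$

A configuration is *certified* if every set of $r$ agents passes.

Condition (T1) says that minor goods are placed well enough that each agent is prepared to give up its top. Condition (T2) says that the tops are supported by prices. The test depends only on the view, and subsets of a passing set pass.

Different groups may use different prices for the same good. These prices differ by at most $\omega$, and the next proof pays for that difference only once per $r-1$ agents.

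**Proposition 2.** *A certified configuration has $\rho(A)\le15\,(1+R)^{1/((r-1)s')}$.*

*Proof.* Put $y_g=\psi(w_i(g\mid A_i^3-g))$ for $g\in A_i^3$, and $y_g=1$ for all other goods. By (1), $y(A_i)\le4$. By (T1), Lemma 1 applies with $B_j=A_j^1$ and $c=4$. (The marginal value of $g\in A_i^3$ to $i$ itself, given $A_i^1$, is zero.) Define
$$D_j=w_j(A_j^1+o_j)-u_j-\ln3.$$
It remains to show that $\sum_jD_j\le n\omega/(r-1)$.

Take a passing set that contains $j$ and the holder of $o_j$. By (1) and (T2),
$$f_j(A_j^1+o_j)\le2\exp(u_j-q_j)+\exp(u_j-q_j+p(o_j)).$$
Hence
$$D_j\le p(o_j)-q_j.\tag{3}$$
This also holds for undefined $o_j$, with $p(o_j)=0$.

Draw an arc $j\to i$ when $o_j$ is the top of $A_i$, allowing loops. The goods $o_j$ are distinct, so the components are paths and cycles. Consider a run $j_1\to\dots\to j_h$ of $h\le r-1$ distinct agents. Together with the holder of $o_{j_h}$, they form a passing set. For its prices, (3) telescopes to
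$$D_{j_1}+\dots+D_{j_h}\le p(o_{j_h})-q_{j_1}.$$
If $j_h$ has a successor $i$, the right side is at most $\min I_i-\min I_{j_1}+\omega$. Otherwise it is at most $-\min I_{j_1}$.

Now consider a component with $\ell$ agents.

- If it is a path, cut it into $\lceil\ell/(r-1)\rceil$ runs. Their bounds sum to at most $(\lceil\ell/(r-1)\rceil-1)\,\omega$.
- If it is a cycle with $\ell\le r-1$, it is a single run with $p(o_{j_\ell})=q_{j_1}$, so its sum is at most 0.
- If it is a longer cycle, add the bounds for all $\ell$ runs of $r-1$ agents. This gives $(r-1)\sum D_j\le\ell\omega$.

In each case the component contributes at most $\ell\omega/(r-1)$. ∎

**Proposition 3.** *Every $R$-bounded instance has a certified configuration.*

*Proof.* We build an allocation in four steps.

*Step 1: match.* Let $M_1$ be a maximum-weight matching of agents to goods under the weights $w_j(g)$. Break ties first toward larger matchings and then toward a better sum of ranks. Let $g_j^1$ be the good matched to $j$. If some good is uncovered, then every agent $j$ is matched and ranks $g_j^1$ above all uncovered goods.

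*Step 2: pick.* While goods remain, each agent $j$ in turn picks its highest-ranked remaining good $g_j^2$. No agent picks twice.

*Step 3: divide.* Partition the remaining goods into bundles $B_j$ that maximize $\sum_jw_j(B_j)$. Put $a_j=w_j(B_j+g_j^2)$. Undefined goods are omitted throughout.

*Step 4: rematch.* Consider matchings of agents to all of $G$ under the weights $w_j(g)-a_j$. Let $M_2$ have maximum weight and, subject to that, share as many edges with $M_1$ as possible.

We claim that $M_2$ covers only goods covered by $M_1$. Otherwise a path of $M_1\triangle M_2$ starts at a good covered only by $M_2$. In that case $M_1$ covers all agents, so the path ends at a good covered only by $M_1$. Switching either matching along the path preserves its set of matched agents, so the two changes in weight are opposite. By optimality both are zero. Switching $M_2$ then increases the overlap, a contradiction.

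Delete the edges of weight zero from $M_2$, and let $g_j^3$ be the good now matched to $j$. Give agent $j$ the bundle $B_j$ and the goods $g_j^2$ and $g_j^3$. Also give it $g_j^1$ if $M_2$ leaves that good uncovered. By the claim, this is an allocation $A$. We show that all of $N$ passes the test.

*Condition (T1).* Suppose $B_j\ne\varnothing$. Then $g_j^1$ and $g_j^2$ exist and rank above all of $B_j$. So does $g_j^3$ if it exists, since $w_j(g_j^3)>a_j$. Therefore
$$A_j^3\subseteq B_j\subseteq A_j^1,$$
and these inclusions also hold when $B_j=\varnothing$. For $g\in A_i^3$ and $j\ne i$, submodularity and Step 3 give
$$w_j(g\mid A_j^1)\le w_j(g\mid B_j)\le w_i(g\mid B_i-g)\le w_i(g\mid A_i^3-g).$$

*Condition (T2).* Duality for bipartite matching gives numbers $\pi_j\ge a_j$ and $p^*(g)\ge0$ with
$$w_j(g)\le\pi_j+p^*(g)\quad\text{for all $j$ and $g$}.$$
Equality holds on $M_2$, unmatched agents have $\pi_j=a_j$, and uncovered goods have $p^*(g)=0$.

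Put $q_j=p^*(g_j^3)$ if $j$ is matched in $M_2$, and $q_j=0$ otherwise. In both cases $\pi_j+q_j\le u_j$. So $q_j\in[0,L]$, and we give $j$ a state whose range contains $q_j$.

Every good of $A_j$ other than $g_j^3$ has $p^*(g)=0$, and hence $w_j(g)\le\pi_j$. If $q_j>0$, it follows that $g_j^3$ is the top of $A_j$. Thus $p=p^*$, and $w_j(g)-p(g)\le\pi_j\le u_j-q_j$ for all goods $g$.

The remaining inequality of (T2) is trivial when $q_j=0$. When $q_j>0$, the set $A_j^1$ consists of $B_j+g_j^2$ and possibly the uncovered good $g_j^1$. By (1), $f_j(A_j^1)\le2\exp(\pi_j)\le2\exp(u_j-q_j)$. ∎

The following protocol searches for a certified configuration.

> **Algorithm 1. One round of trial and error.**
> 1. If every set of $r$ members of the group passes the test, change nothing.
> 2. Otherwise, independently give each of the group's goods to a uniformly random member, and give each member a uniformly random state.

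*Proof of the upper bound in Theorem 1.* The equilibria of Algorithm 1 are exactly the certified configurations. Indeed, a group that reaches line 2 can change a state if $s\ge2$. If $s=1$, it can move a good, because a set holding no goods passes with $q=0$.

The process is a finite Markov chain, so it converges if an equilibrium is reachable from every configuration. Fix a certified *target* configuration by Proposition 3.

If $k\ge4$, take $r=k-2$ and $s'=s$. An uncertified configuration has a failing set of $k-2$ agents. It also differs from the target in the holder of some good or the state of some agent. Some group contains both the failing set and the at most two agents concerned. With positive probability, this group corrects that one difference and changes nothing else. After at most $m+n$ such steps the configuration is certified. Proposition 2 gives the exponent $1/((k-3)s)$.

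If $s\ge2$, take $r=k$ and $s'=s-1$. In an uncertified configuration, a failing group can put one member $i$ into state $s$. While $i$ stays in that state, every group containing $i$ fails. So with positive probability $i$ collects all the goods, gives every other agent its target bundle and state, and finally takes its own target state. Proposition 2 gives the exponent $1/((k-1)(s-1))$.

Finally, the protocol that does nothing has ratio at most $1+R$. ∎

### 3.2 A Matching Lower Bound

We build an economy with $s+1$ price levels in which certain agents look the same at every level. At two of the levels, many of these agents must share a state. We then splice those levels into an inefficient ring that no group can distinguish from an equilibrium. Most of the work is to show that the protocol cannot escape by choosing an unusual allocation.

We need graphs with two properties. For fixed $d\ge3$ and $\varepsilon>0$, all nontrivial eigenvalues of a random $d$-regular graph have absolute value at most $2\sqrt{d-1}+\varepsilon$, with probability tending to 1 [5]. Its girth exceeds any fixed bound with probability bounded away from 0 [3]. The expander mixing lemma then gives the following.

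**Lemma 2.** *For all $d\ge3$ and $k$, there are $d$-regular graphs of girth greater than $4k$, on arbitrarily many vertices $\nu$, in which any two disjoint sets of at least $2\nu/\sqrt d$ vertices are joined by an edge.*

*Proof of the lower bound in Theorem 1.* Put
$$d=(400s^3)^2,\qquad\Lambda=\ln(1+R/d),\qquad\lambda=\frac{\Lambda-\ln2}{(k+3)s+4}.$$
Since $2d\le5^{5s+4}\le5^{(k+3)s+4}$, the number $\exp(\lambda)$ is at least the claimed bound. So we may assume $\lambda>0$.

Suppose that a protocol converges on all $R$-bounded additive instances, and that all its equilibria there have $\rho<\exp(\lambda)$. If we restrict an equilibrium to at least $k$ agents and the goods they hold, we get an equilibrium of the smaller instance. Hence:

$(\star)$ *In an equilibrium, no set $U$ of at least $k$ agents can raise $\sum_{i\in U}u_i$ by $\lambda|U|$ or more by redistributing its goods.*

**The instance.** Take a graph from Lemma 2 and let $t=\lfloor\nu/(174s^3)\rfloor$. Choose $\nu$ so large that $t\ge2\nu/\sqrt d$ and $t\ge4k^2(d+1)$. Any two disjoint sets of $t$ vertices are joined by an edge. So any two disjoint sets of $2t$ vertices are joined by $k$ disjoint edges.

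Choose the following disjoint sets of vertices, which need at most $174s^3t$ vertices in total:

- for $0\le a\le s$, a set $G_a$ of $32s^2t$ goods and a set $Z_a$ of $34s^2t$ agents;
- for $0\le a\le b\le s$, a set $J_{ab}$ of $14st$ agents.

Endowments are 1 and valuations are additive. Say that $i$ *rates* $g$ at $x$ if $w_i(g)=x$. Define
$$P_a=\ln2+2\lambda+a(k+3)\lambda,\qquad x_{aa}=\Lambda,\qquad x_{ab}=\Lambda-(P_b-P_a)+3\lambda\quad(a<b).$$
Agents in $Z_a$ rate adjacent goods of $G_a$ at $P_a$. Agents in $J_{ab}$ rate adjacent goods of $G_a$ at $x_{ab}$, and adjacent goods of $G_b$ at $\Lambda$. All other values are zero. Since $P_s=\Lambda-2\lambda$,
$$x_{ab}\ge P_a+2\lambda\quad(a\le b),\qquad x_{ab}\le\Lambda-k\lambda\quad(a<b).\tag{4}$$
No rating exceeds $\Lambda$, so the instance is $R$-bounded.

Fix an equilibrium. Call an agent *idle* if its bundle has value zero. At least $|Z_a|-|G_a|\ge2t$ agents of $Z_a$ are idle. Call a good *spare* unless it is the top of a non-idle agent. Removing a spare good costs its holder at most $\ln2$, even if other spare goods have already been removed.

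**1. Each $G_a$ has fewer than $2t$ spare goods.** Otherwise, take $k$ disjoint edges between these goods and idle agents of $Z_a$, and transfer the goods along them. This involves between $k$ and $2k$ agents and gains at least $k(P_a-\ln2)\ge2k\lambda$, contradicting $(\star)$.

Let $Y_a$ be the set of goods of $G_a$ held by agents of $Z_a$. Only $s+1$ of the $J$-classes value goods in $G_a$, and they contain at most $28s^2t$ agents. Hence $|Y_a|\ge32s^2t-28s^2t-2t\ge2t$. Removing a good of $Y_a$ costs its holder at most $P_a$.

**2. Fewer than $2t$ agents of $J_{ab}$ hold nothing.** Otherwise, $k$ of them can take distinct adjacent goods of $Y_a$. By (4), this gains at least $2k\lambda$. It involves between $k$ and $2k$ agents, contradicting $(\star)$.

**3. For $a<b$, fewer than $3t$ agents of $J_{ab}$ have a bundle consisting of one adjacent good of $G_b$.** Suppose otherwise. Greedily choose $k$ disjoint triples $(j,y,z)$, where $j$ is such an agent, $y\in Y_a$ is adjacent to $j$, and $z\in Z_b$ is idle and adjacent to $j$'s good.

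This is possible. At each stage at least $t$ goods of $Y_a$ and at least $t$ idle agents of $Z_b$ are unused. So fewer than $t$ candidates $j$ lack a suitable $y$, fewer than $t$ lack a suitable $z$, and fewer than $t$ have been used.

In each triple, let $j$ give its good to $z$ and take $y$. The gain per triple is at least $P_b-P_a+x_{ab}-\Lambda=3\lambda$. Between $k$ and $3k$ agents are involved, contradicting $(\star)$.

**4. Two levels share a state.** Call an agent of $J_{ab}$ *regular* if its bundle consists of one adjacent good of $G_a$. By the first three steps, fewer than $2(s+1)t+2t+3t\le9st$ agents of $J_{ab}$ are not regular. So at least $5st$ are regular, and some set $C_{ab}$ of $5t$ regular agents has a common state $c_{ab}$.

There are $s+1$ levels and only $s$ states. Fix $a<b$ with $c_{aa}=c_{bb}$.

**5. Long chains join these levels.** A *chain* is a sequence of agents $i_{1-k},\dots,i_{k-1}$ such that

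- $i_h\in C_{aa}$ for $h<0$, $\;i_0\in C_{ab}$, and $i_h\in C_{bb}$ for $h>0$;
- for $h<k-1$, agent $i_h$ differs from $i_{h+1}$ and is adjacent to the good of $i_{h+1}$.

For any set $W$ of at most $t$ vertices, some chain and its goods avoid $W$. To see this, discard the agents that lie in $W$ or hold a good in $W$. At least $4t$ remain in each of the three classes. Split the remainders of $C_{aa}$ and $C_{bb}$ into halves, and use the halves alternately. Each position $h$ then has a set $S_h$ of at least $2t$ candidates, and consecutive sets are disjoint.

Let $T_{k-1}=S_{k-1}$, and let $T_h$ consist of the agents of $S_h$ adjacent to a good held in $T_{h+1}$. If $|T_{h+1}|\ge t$, then $|S_h\setminus T_h|<t$, so $|T_h|\ge t$. By induction $T_{1-k}$ is nonempty, and a chain exists.

A chain and its goods form a non-backtracking walk on $4k-2$ vertices. By the girth bound, this walk is an induced path. Since $t\ge4k^2(d+1)$, we can choose $k$ chains whose paths are disjoint and have no edges between them.

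**6. An inefficient ring is an equilibrium.** Consider a new additive instance with unit endowments, and with $2k$ agents and $2k$ goods indexed modulo $2k$. Agent $h$ holds good $h$ and rates good $h+1$ at $\Lambda$. Agents $0$ and $k$ rate their own goods at $x_{ab}$ and have state $c_{ab}$. The others rate their own goods at $\Lambda$ and have state $c_{aa}=c_{bb}$. All remaining values are zero. This instance is $R$-bounded.

Any group of $k$ agents splits into at most $k$ maximal runs around the ring. Each run contains at most one of the agents $0$ and $k$. Map each run to consecutive agents of a separate chain. If the run contains $0$ or $k$, map that agent to $i_0$. Otherwise the run has at most $k-1$ agents, and we map it into $i_1,\dots,i_{k-1}$.

The image has exactly the same view as the original group, and it belongs to an equilibrium. So no group changes the ring. But passing every good to the preceding agent gains $2(\Lambda-x_{ab})\ge2k\lambda$ by (4). This contradicts $(\star)$. ∎

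### 3.3 A Memoryless Greedy Rule Converges Quickly

We now return to the memoryless setting of [12]. Greedily improving Nash welfare gives exponent $1/2$. A small change in the objective lowers the exponent to $1/k$, close to the lower bound of $1/(k+7)$.

In this subsection, the *top* of a set $X$ for agent $i$ is a good of highest individual value in $X$. Ties are broken so that the remainder $X^-$ has the greatest value. Put $\varnothing^-=\varnothing$ and $\alpha=1/(L+2)$. The *insured utility* of $X$ is
$$\varphi_i(X)=(1-\alpha)\,w_i(X)+\alpha\,w_i(X^-).$$
Since $\alpha L\le1$, we have $w_i-1\le\varphi_i\le w_i$. A *simple deal* is a redistribution in which each agent receives at most one good.

> **Algorithm 2. One round of insured exchange.**
> 1. Let $m'$ be the number of goods held by the group. If $m'=0$, change nothing.
> 2. If some simple deal within the group raises $\sum_i\varphi_i(A_i)$ by at least $1/m'$, perform one.

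**Theorem 2.** *On an $R$-bounded instance, Algorithm 2 performs at most $nmL$ deals, from any allocation and under any order of meetings. With random meetings it reaches an equilibrium within $\binom nk nmL$ rounds in expectation. Every equilibrium satisfies*
$$\rho(A)\le220\,(L+3)\,(1+R)^{1/k}.$$

*Proof.* The potential $\Phi=\sum_i\varphi_i(A_i)$ lies in $[0,nL]$, and each deal raises it by at least $1/m$. Outside equilibrium, a round produces a deal with probability at least $1/\binom nk$. This proves the two time bounds.

We need two estimates. First,
$$\varphi_j(X+g)-\varphi_j(X)\ge\alpha\,w_j(g\mid X^-)\qquad\text{for }g\notin X.\tag{5}$$
If the top of $X$ still has highest value in $X+g$, this follows from $w_j((X+g)^-)\ge w_j(X^-+g)$. Otherwise $(X+g)^-=X$. Since $\alpha\le1/2$, the left side is then at least $\alpha\,(w_j(X+g)-w_j(X^-))$, which suffices.

Second, for $g\in X^-$ we have $w_i((X-g)^-)\ge w_i(X^--g)$ and $w_i(g\mid X-g)\le\ln2$. Therefore
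$$\varphi_i(X)-\varphi_i(X-g)\le(1-\alpha)\,w_i(g\mid X-g)+\alpha\,w_i(g\mid X^--g)\le\min\{2,\;w_i(g\mid X^--g)\}.\tag{6}$$

Fix an equilibrium $A$. For $g\in A_i^-$, put $\mu_g=w_i(g\mid A_i^--g)$. Moving $g$ to an agent $j\ne i$ raises $\Phi$ by less than $1/|A_i|$. So (5) and (6) give $\alpha\,w_j(g\mid A_j^-)\le\mu_g+1/|A_i|$. By concavity of $\psi$,
$$\psi\bigl(w_j(g\mid A_j^-)\bigr)\le y_g:=\frac{\psi(\mu_g)+1/|A_i|}{\alpha}.$$
Give each top the weight 1. By (1), $y(A_i)\le1+2/\alpha=2L+5$. Lemma 1 with $B_j=A_j^-$ now provides distinct goods $o_j$.

Call $j$ *active* if $o_j$ is defined and $w_j(o_j)>w_j(A_j^-)$. Put $b_j=w_j(o_j)$ for active agents and $b_j=w_j(A_j^-)$ for the others. By (1), $w_j(A_j^-+o_j)\le b_j+\ln2$. Hence
$$\sum_jw_j(A_j^{\mathrm{OPT}})\le\sum_jb_j+n\ln(4L+12).\tag{7}$$

Draw an arc $j\to i$ if $j$ is active and $o_j$ is the top of $A_i$. The components are again paths and cycles. No simple deal among at most $k$ agents raises $\Phi$ by 1 or more. We apply this fact to two kinds of run $W$.

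*A run of exactly $k$ agents.* Let every member but the last take its good $o_j$. Those members end with $w_j\ge b_j$, and the last ends with $w_j\ge0\ge b_j-L$. Using $w_j-1\le\varphi_j\le w_j$, we get
$$\sum_{j\in W}(b_j-u_j)\le L+k+1.$$

*A whole cycle of at most $k$ agents, or a final part of a path with fewer than $k$ agents.* Let every active member take its good $o_j$. Only the last agent of a path can be inactive, and in that case it loses at most its top. So every member ends with $w_j\ge b_j$. At most one agent outside $W$ is involved. It loses one good other than its top, which costs at most 2 by (6). Thus
$$\sum_{j\in W}(b_j-u_j)\le|W|+3\le4|W|.$$

Cut each path into runs of $k$ agents and at most one shorter final run. On a cycle of more than $k$ agents, average over all runs of $k$ agents. This gives $\sum_j(b_j-u_j)\le n(L/k+4)$. By (7), $\rho(A)\le4\exp(4)\,(L+3)(1+R)^{1/k}$, and $4\exp(4)<220$. ∎

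## 4 A Fairness Guarantee

The equilibria of Algorithm 1 also bound envy, by a constant that does not depend on $k$, $s$ or $R$. The guarantee is an approximate form of envy-freeness up to one good, in which an agent counts its own endowment on both sides.

**Corollary 1.** *In every certified configuration, all agents $i$ and $j$ satisfy*
$$e_j+v_j(A_i^1)\le8\,\bigl(e_j+v_j(A_j)\bigr).$$

*Proof.* Assume $i\ne j$ and $A_i^1\ne\varnothing$. The weights from the proof of Proposition 2 have $y(A_i^1)\le3$. By (2), some $o\in A_i^1$ satisfies $f_j(A_i^1)\le4f_j(A_j^1+o)$. Since $o$ is not a top, (T2) gives $f_j(o)\le f_j(A_j)$. By (1), $f_j(A_j^1+o)\le2f_j(A_j)$. ∎

## 5 Conclusion

For anonymous exchange that must come to rest from any configuration, the unavoidable loss in Nash welfare is $(1+R)^{\Theta(1/(ks))}$, up to constant factors. Endowments are what make a guarantee possible: if $R$ is unbounded, no fixed group size and memory give a finite ratio. When $R$ is bounded, groups of logarithmic size come within a constant factor of a fully informed planner, provided they accept some deals that lower Nash welfare.

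Two questions remain. The first is whether the whole trade-off can be attained with polynomially many deals. Theorem 2 does this only for $s=1$, and it loses a factor of $O(\log R)$. The second is the exact exponent for small $k$, where our bounds differ by a constant factor.

## A Proofs from Section 3

### A.1 Proof of Proposition 1

Let $V=R/2\ge1$, and take an integer $T\ge5kV$. There are agents $a_i$ and $b_i$ for $1\le i\le T$, all with endowment 1. The goods and the allocation $A$ are as follows.

- Agent $a_i$ holds a large good $g_i$, worth $V$ to both $a_i$ and $b_i$.
- Agent $b_i$ holds small goods $x_{i1},\dots,x_{iT}$. The good $x_{ij}$ is worth $1/T$ to $b_i$ and $V/(2T)$ to $a_j$.

All other values are zero, so the instance is $R$-bounded. Each pair $(a_i,b_i)$ has utility product $2(1+V)$. Moving every good to the other agent who values it gives the product $(1+V/2)(1+V)$. Hence $\rho(A)^2\ge V/4=R/8$.

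Consider a nontrivial redistribution among $k$ agents. Undoing a transfer to an agent who does not value the good strictly raises Nash welfare. So we may assume that every transferred good goes to an agent who values it.

Suppose $a_i$ receives $y_i\le k$ small goods and $b_i$ loses $z_i\le k$. Then $\sum_iy_i=\sum_iz_i$. If $g_i$ stays in place, the Nash welfare of the pair changes by
$$\ln\Bigl(1+\frac{y_iV}{2T(1+V)}\Bigr)+\ln\Bigl(1-\frac{z_i}{2T}\Bigr)\le\frac{y_i-z_i}{2T},$$
with strict inequality unless $y_i=z_i=0$. If $g_i$ moves, the change is at most
$$\ln\Bigl(\Bigl(1+\frac{kV}{2T}\Bigr)\frac{2+V}{2+2V}\Bigr)\le\ln(1.1\cdot0.75)<-0.1\le\frac{y_i-z_i}{2T}.$$
Summing over the pairs shows that Nash welfare strictly falls.

For the converse we use the standard local search argument. Suppose no transfer of one good improves $A$. By submodularity,
$$\sum_j\bigl(w_j(A_j^{\mathrm{OPT}})-u_j\bigr)\le\sum_j\sum_{g\in A_j^{\mathrm{OPT}}\setminus A_j}w_j(g\mid A_j)\le\sum_i\sum_{g\in A_i}w_i(g\mid A_i-g)\le\sum_iu_i.$$
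So the left side is at most $\frac12\sum_jw_j(A_j^{\mathrm{OPT}})\le nL/2$, and $\rho(A)\le\sqrt{1+R}$. ∎
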